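\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Share}{\textnormal{\textsc{Share}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Single Firm Can Make Stochastic Stability PSPACE-Complete in Sharing Games with Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firms that exchange cyber threat intelligence play a game whose payoffs change with history. The known guarantee that log-linear learning leads them all to share replaces the values of all firms by one lower bound. We ask what can be decided when each firm has its own lower bound, or floor. The problem is to decide whether full sharing is stochastically stable in every environment that respects the floors. Suppose that all floors equal $1$, except at one firm with floor $\rho>0$, sharing cost $\theta\in[0,1)$ and a single neighbor. For fixed rational $\rho$ and $\theta$, we show that minimum cuts solve the problem if $\rho=1$, or if $\rho<1$ and $\theta=0$. In every other case it is PSPACE-complete, even on bipartite graphs of bounded degree. As an application, stochastic stability in exact potential games with strategic complements becomes PSPACE-complete when one agent with one neighbor learns at a fixed rational multiple, other than $1$, of the common temperature.
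\end{abstract}

\section{Introduction}
Predicting the behavior of a large network of learning agents usually requires a shortcut around its exponentially many states. For log-linear learning the standard shortcut is an exact potential, whose maximizers are the stochastically stable states \cite{blume,marden}.

Collins, Xu and Brown \cite{cxb}, extending \cite{chbb}, carried this shortcut to games whose payoffs depend on history. They couple such a game to a static reference game and transfer the conclusions. One of their examples is cyber threat intelligence (CTI) sharing, where the value of each firm's intelligence varies over time. They take one lower bound over all firms and all histories, which makes the reference game an exact potential game.

An analyst will often know more. One firm may always produce better intelligence than the rest, or one weak participant may drag the common bound down. It is natural to keep a separate bound for each firm, and doing so looks harmless. The coupling still applies, the reference game still has strategic complements, and it has a weighted potential that can be maximized by a minimum cut. Can we still tell whether the firms will share?

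Earlier work gives partial tools. Okada and Tercieux \cite{okada} prove that local potential maximizers are stochastically stable under supermodularity, and they show that log-linear learning is sensitive to the weights of a potential. Candogan, Ozdaglar and Parrilo \cite{candogan} bound the stochastically stable set of a game near a potential game. The tree method \cite{fw,young} is exact, and it runs in time polynomial in the number of action profiles \cite{betz}, which is exponential in the number of firms. PSPACE-completeness is known for questions about the sink equilibria of noiseless best response in graphical games \cite{fp}. That difficulty is absent here, since noiseless best response in a weighted potential game ends in Nash equilibria. We know of no published hardness result for stochastic stability under log-linear learning with strategic complements.

In this paper, we show that the smallest departure from a common bound already makes the question as hard as it can be. We change the bound of one firm that has one neighbor, and we classify the resulting problem for every rational bound and every rational cost at which that firm could prefer to share (Theorem~\ref{thm:main}). Apart from two cases, it is PSPACE-complete. Those cases belong to a larger class in which the weighted potential gives the exact answer (Theorem~\ref{thm:easy}).

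The mechanism has precedents in physics. Heating one part of a system can change the relative stability of states elsewhere \cite{landauer,maes}, and an unbiased fluctuating force can drive directed motion \cite{reimann}. We use one firm as such a drive for the whole network. It turns mutual influence into one-way influence, and a hierarchy of time scales then evaluates alternating quantifiers.

\section{Model}
\subsection{Game Formulation}
A \emph{network} consists of a simple undirected graph $(N,E)$ on $n$ firms, rational costs $c_i\ge0$ and rational \emph{floors} $w_i>0$. Firm $i$ has neighbor set $\mathcal N_i$ and either shares ($a_i=1$) or does not ($a_i=0$). Let $A=\{0,1\}^N$. An \emph{environment} assigns a value $v_j(\alpha)\ge w_j$ to each firm $j$ and each finite history $\alpha$ of profiles. Utilities are those of \cite[Sec.~IV-A]{cxb}:
\begin{equation}
U_i^\alpha(a)=a_i\Big(-c_i+\sum_{j\in\mathcal N_i}a_jv_j(\alpha)\Big).
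\end{equation}
Under log-linear learning with temperature $\tau>0$, each step selects a firm uniformly at random. That firm chooses action $a_i$ with probability proportional to $\exp(U_i^\alpha(a_i,a_{-i})/\tau)$. Let $a(t)$ be the profile at time $t$.

\begin{definition}[guaranteed sharing]
Sharing is \emph{guaranteed} in a network if, for every environment and every initial distribution,
\[
\lim_{\tau\to0}\ \liminf_{t\to\infty}\ \Pr(a(t)=\vec1)=1 .
\]
\end{definition}

\subsection{The Floor Game}
The \emph{floor game} is the static game with $v_j\equiv w_j$. In it, the \emph{gain} of firm $i$ from sharing is
\[
\Delta_i(a)=\sum_{j\in\mathcal N_i}w_ja_j-c_i .
\]
Learning in the floor game is an ergodic Markov chain with stationary distribution $\mu_\tau$. A profile $a$ is \emph{stochastically stable} if $\lim_{\tau\to0}\mu_\tau(a)>0$.

\begin{lemma}\label{lem:floor}
Sharing is guaranteed if and only if $\vec1$ is the only stochastically stable profile of the floor game.
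\end{lemma}
\begin{proof}
Necessity holds because the floor game is an environment. Sufficiency is the coupling of \cite[Lemma~3]{cxb}, with the floor game as reference. Run both processes from the same profile, with the same revising firms and the same uniform random numbers. If the profile in the given environment dominates the profile in the floor game, then so does every gain. Each step therefore preserves the order.
\end{proof}

The floor game has the weighted potential
\begin{equation}\label{eq:phi}
\Phi(a)=\sum_{\{i,j\}\in E}w_iw_ja_ia_j-\sum_{i\in N}w_ic_ia_i ,
\end{equation}
meaning that $\Phi(1,a_{-i})-\Phi(0,a_{-i})=w_i\Delta_i(a)$.

\subsection{Resistances}
Write $z^+=\max\{z,0\}$. A \emph{move} changes the action of one firm $i$. Its \emph{resistance} is $(-\Delta_i)^+$ if $i$ starts sharing and $\Delta_i^+$ if $i$ stops. A move of resistance $r$ has probability $\Theta(e^{-r/\tau})$ as $\tau\to0$. Resistances add along paths, and moves or paths of resistance zero are called \emph{free}. Let $d(a,b)$ be the least resistance of a path from $a$ to $b$.

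The Markov chain tree theorem \cite{fw,young} gives $\mu_\tau(a)=\Theta(e^{-\gamma(a)/\tau})$. Here $\gamma(a)$ is the least resistance of a spanning tree of moves directed toward $a$, minus the minimum of this quantity over all roots. Thus $a$ is stochastically stable exactly when $\gamma(a)=0$. Stationarity gives $\gamma(b)\le\gamma(a)+d(a,b)$.

The next lemma lets us verify a guess for $\gamma$ without constructing trees. It is a form of the usual flow-balance argument; compare \cite{fw,betz}.

\begin{lemma}\label{lem:return}
Let $X\subseteq A$ be freely reachable from every profile, and let $V:X\to\mathbb R$. Suppose that for all distinct $x,y\in X$ there is a sequence $y=z_0,\dots,z_k=x$ in $X$ with
\begin{equation}\label{eq:return}
V(z_j)+d(z_j,z_{j+1})\le V(x)+d(x,y),\quad 0\le j<k .
\end{equation}
Then the stochastically stable profiles are those freely reachable from the minimizers of $V$.
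\end{lemma}
\begin{proof}
Let $Q$ be the transition matrix of the chain observed only on $X$. The restriction of $\mu_\tau$ to $X$ is invariant for $Q$. The expected time to reach $X$ is bounded as $\tau\to0$, so the loops of an excursion outside $X$ contribute only bounded factors to its probability. Summing over loop-erased paths gives $Q(x,y)=O(e^{-d(x,y)/\tau})$ for $x\ne y$.

Shift $V$ so that $\min_X(\gamma-V)=0$, and let $S$ be the set where $\gamma=V$. Suppose $S\ne X$. Choose $x\in X\setminus S$ and $y\in S$ minimizing $t=\gamma(x)+d(x,y)$. The stationary flow of $Q$ into $S$ is $O(e^{-t/\tau})$.

The sequence in \eqref{eq:return} has a step from some $z\in S$ to some $z'\notin S$, and
\[
\gamma(z)+d(z,z')\le V(x)+d(x,y)<t .
\]
Follow a cheapest path from $z$ to $z'$ until its first visit $b'$ to $X\setminus S$. Let $b\in S$ be its preceding visit to $X$. Then $\mu_\tau(b)Q(b,b')$ is at least $\mu_\tau(z)$ times the probability of this part of the path. For small $\tau$, the flow out of $S$ thus exceeds the flow into $S$, a contradiction.

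Hence $\gamma-V$ is constant on $X$. Since $\gamma$ cannot increase along a free path, it vanishes at the minimizers of $V$ and at all profiles freely reachable from them. Conversely, a stochastically stable $a$ has a free path to some $x\in X$, which must minimize $V$. The limit of $\mu_\tau$ is stationary for the limiting chain, whose moves are the free ones. So $a$ is recurrent for that chain, and there is a free path from $x$ back to $a$.
\end{proof}

\section{Main Contribution}
Fix rationals $\rho>0$ and $\theta\in[0,1)$. An instance of $\Share(\rho,\theta)$ is a network with one \emph{exceptional} firm $o$, which has floor $\rho$, cost $\theta$ and exactly one neighbor. All other firms have floor $1$. The question is whether sharing is guaranteed. We omit $\theta\ge1$, since then $o$ has a free move away from $\vec1$ and the answer is always no. Define
\begin{equation}
\beta=\min\{\rho,\ 1-\rho,\ \theta,\ 1-\theta\}.
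\end{equation}
Note that $\beta=0$ exactly when $\rho=1$, or when $\rho<1$ and $\theta=0$.

\begin{theorem}\label{thm:main}
If $\beta=0$, then $\Share(\rho,\theta)$ is solvable in polynomial time. If $\beta\ne0$, it is PSPACE-complete, and it remains so under all of the following restrictions together:
\begin{enumerate}
\item the graph is bipartite, with maximum degree at most $6\rho+45$;
\item costs have polynomially bounded numerators and denominators;
\item either sharing is guaranteed, or no firm other than $o$ shares in any stochastically stable profile of the floor game.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proofs}. Here we establish the two upper bounds, each for a wider class of networks.

\begin{theorem}\label{thm:easy}
Suppose that all floors are at most $1$, and that the firms with floor below $1$ are pairwise nonadjacent and have integer costs. Then the stochastically stable profiles of the floor game are the maximizers of $\Phi$. Whether sharing is guaranteed can be decided with $n$ minimum cuts.
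\end{theorem}
\begin{proof}
Put $H=-\Phi$. A move from $a$ to $b$ by firm $i$ has resistance $(H(b)-H(a))^+/w_i$, which is at least $(H(b)-H(a))^+$. Call the move \emph{exact} if $w_i=1$ or $\Delta_i=0$. For an exact move,
\begin{equation}\label{eq:exact}
H(a)+d(a,b)\le\max\{H(a),H(b)\}.
\end{equation}

Let $I$ be the set of firms with floor below $1$. A profile $z$ of the other firms determines the gains in $I$, and these are integers. Let $X_z$ consist of the extensions of $z$ in which all firms in $I$ best respond. Its members minimize $H$ among the extensions of $z$, and they are connected by exact moves. The set $X=\bigcup_zX_z$ is freely reachable from every profile.

If $z$ and $z'$ differ at one firm, each gain in $I$ changes by at most $1$. Being an integer, it cannot take strictly opposite signs at $z$ and $z'$. Each firm in $I$ therefore has an action that is optimal against both, and an exact move joins $X_z$ to $X_{z'}$.

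Take $x,y\in X$ and a cheapest path from $x$ to $y$. Along it, $H\le H(x)+d(x,y)$. The same bound holds on $X_z$ for every $z$ that the path visits. The union of these sets contains a path of exact moves from $y$ to $x$, so \eqref{eq:exact} gives \eqref{eq:return} with $V=H$. All maximizers of $\Phi$ lie in $X$, and free moves do not decrease $\Phi$. Lemma~\ref{lem:return} proves the first claim.

The quadratic coefficients of $\Phi$ are nonnegative, so maximizing $\Phi$ subject to $a_i=0$ is a minimum cut problem \cite{picard}. By Lemma~\ref{lem:floor}, sharing is guaranteed exactly when all $n$ of these maxima are below $\Phi(\vec1)$.
\end{proof}

\begin{proposition}\label{prop:pspace}
For arbitrary rational floors and costs, deciding whether sharing is guaranteed is in PSPACE.
\end{proposition}
\begin{proof}
Scale the resistances to integers in $[0,R]$, where $R$ has polynomially many bits. Put $k=n2^n$, so that fewer than $2^k$ spanning trees point toward any root. Give a move of resistance $r$ the weight $2^{k(R-r)}$. Let $T_a$ be the sum, over trees rooted at $a$, of the product of their weights. Then $\lfloor k^{-1}\log_2T_a\rfloor$ equals $(2^n-1)R$ minus the least resistance of such a tree.

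By the matrix-tree theorem, $T_a$ is the determinant of an integer matrix. This matrix has exponentially many bits, each computable in polynomial space. Integer determinants can be computed in space polylogarithmic in the input length \cite{bcp}. We can therefore compare $\gamma(\vec1)$ with every other $\gamma(a)$ in polynomial space and apply Lemma~\ref{lem:floor}.
\end{proof}

\section{Sample Applications of the Classification}
\subsection{Cyber Threat Intelligence Sharing}
Suppose that all floors equal $1$. The criterion of Theorem~\ref{thm:easy} then says that every nonempty set $S$ of firms meets more than $\sum_{i\in S}c_i$ edges. This is the exact form of the sufficient condition $|\mathcal N_i|>2c_i$ in \cite[Prop.~4]{cxb}.

The criterion in terms of $\Phi$ survives when one firm with an integer cost has a lower floor. It can fail when that firm has a higher floor. Consider a star whose center has floor $4$ and cost $2$, and whose three leaves have floor $1$ and cost $1$. The only equilibria are $\vec0$ and $\vec1$, and $\Phi(\vec1)=1>\Phi(\vec0)$. However, $d(\vec1,\vec0)=1$ and $d(\vec0,\vec1)=2$, so learning selects $\vec0$.

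One might hope to repair this by searching for a better reference potential in \cite[Thm.~3]{cxb}. If that potential is described by a circuit of polynomial size, then its existence, its alignment with the floor game and the uniqueness of its maximizer form a $\Sigma_2^p$ condition. By Theorem~\ref{thm:main}, such certificates cannot cover all networks with guaranteed sharing unless $\mathrm{PSPACE}=\Sigma_2^p$.

\subsection{One Agent at a Different Temperature}
\begin{proposition}
Fix a rational $\rho>0$ with $\rho\ne1$. Consider binary-action exact potential games with pairwise strategic complements on graphs of degree at most $6\rho+45$. Let one agent with a single neighbor use temperature $\rho\tau$, and let all others use $\tau$. It is PSPACE-complete to decide whether $\vec1$ is the only stochastically stable profile.
\end{proposition}
\begin{proof}
Take the floor game of an instance of $\Share(\rho,1/2)$ and multiply the utility of $o$ by $\rho$. The result has exact potential $\Phi$. Giving $o$ temperature $\rho\tau$ restores the original Markov chain, so Theorem~\ref{thm:main} gives hardness. The proof of Proposition~\ref{prop:pspace} gives membership.
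\end{proof}

In physical terms, this is Glauber dynamics for an Ising ferromagnet with local fields, in which one pendant spin is hotter or colder than the rest.

\section{Proving the Hardness Result}\label{sec:proofs}
Throughout this section, $\beta\ne0$.

\subsection{A Primer on Latch Networks}
A latch is a group of firms that stores one bit and has two ports. To change the bit, one port makes a costly move and the other follows freely. If the same port leads in both directions, small influences on the other port do not affect the resistance, so influence passes through the latch one way. The exceptional firm will give this property to one latch, which will pass it on to the others.

\begin{definition}[latch network]
A latch network has latches $1,\dots,K$. Latch $u$ has an input port $p_u$ and an output port $q_u$. Each port $i$ has an integer bias $b_i$. Wires of positive integer weight join ports of different latches, with at most five wires at each port.
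\end{definition}

Let $G_i$ be the total weight at port $i$, and let $B$ be a positive integer with $|b_i|+G_i\le B$ for all $i$. A \emph{state} is a vector $x\in\{-1,+1\}^K$, and $x^u$ is $x$ with coordinate $u$ reversed. The \emph{field} $f_i(x)$ is $b_i$ plus a term $gx_{u'}$ for each wire of weight $g$ from $i$ to a port of latch $u'$. Define
\begin{align}
r_u(x)&=\min\{x_uf_{p_u}(x),\,x_uf_{q_u}(x)\}\quad(u<K),\label{eq:r}\\
r_K(x)&=x_Kf_{p_K}(x).\label{eq:rK}
\end{align}

Later latches will change much faster than earlier ones. This suggests the following recursion, for $u=K,\dots,1$:
\begin{align}
e_u(x_{\le u})&=\min_{x_{>u}}\Big\{r_u(x)+\sum_{u'>u}V_{u'}(x_{\le u'})\Big\},\label{eq:e}\\
\delta_u(x_{<u})&=e_u(x_{<u},+1)-e_u(x_{<u},-1),\\
V_u(x_{\le u})&=\big(-x_u\delta_u(x_{<u})\big)^+ .
\end{align}
Put $V=\sum_uV_u$. We record three facts. First, for any $x_{\le u}$, the later coordinates can be chosen in turn to make all later $V_{u'}$ vanish. Second, it follows that $|e_u|\le B$ and $0\le V_u\le2B$. Third, $V_u+e_u$ equals the larger of $e_u(x_{<u},\pm1)$, so it does not depend on $x_u$.

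\subsection{Realizing a Latch Network by Firms}
Set $C=\rho+6$, $m=\lceil3C\rceil$ and
\[
\ell_u=(2K+2)(K+1-u)B,\qquad \eta=\frac{\min\{1,|\beta|\}}{4(\ell_1+B)} .
\]
Expanding the minima shows that
\begin{equation}\label{eq:beta}
\beta=\min\{\rho,\theta\}+\min\{\rho,1-\theta\}-\rho .
\end{equation}
Hence $|\beta|\le\rho$, and $\kappa=(\rho-\theta)^++\beta/2$ lies in $[0,\rho]$. We create the following firms, all with floor $1$ except $o$.
\begin{enumerate}
\item Each latch $u$ has $2m$ \emph{bridges} of cost $1$, each adjacent to $p_u$ and $q_u$.
\item Each wire of weight $g$ becomes a \emph{link} of cost $2-2\eta g$, adjacent to its two ports. Each latch $u$ has one further link between its own ports, with $g=\ell_u$.
\item The firm $o$ is adjacent to a port $i^*$, where $i^*=p_K$ if $\beta<0$ and $i^*=q_K$ if $\beta>0$.
\item Port $i$ of latch $u$ is a firm of cost $m+\eta(\ell_u+G_i-b_i)$, increased by $\kappa$ if $i=i^*$.
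\end{enumerate}
Every edge joins a port to a non-port, and the maximum degree is at most $2m+7\le6\rho+45$. Every link has $0<2\eta g\le1/2$. If $j$ bridges of a latch share, then each of its ports $i$ satisfies
\begin{equation}\label{eq:crude}
|\Delta_i-(j-m)|\le C ,
\end{equation}
whatever the other firms do.

We identify a state $x$ with the following profile. The ports and bridges of latch $u$ play $(1+x_u)/2$, a link shares exactly when both of its ports do, and $o$ copies $i^*$. Every firm best responds at this profile. Let $X$ be the set of these profiles. The two constant states are $\vec1$ and $\vec0$.

\subsection{The One-Latch Transitions}
Put $L_u=m+\eta\ell_u$ for $u<K$, and $L_K=m+\eta\ell_K+\min\{\beta,0\}/2$. Define $R_u(x)=L_u+\eta r_u(x)$.

\begin{lemma}\label{lem:step}
The set $X$ is freely reachable from every profile. For $x,y\in X$, we have $d(x,x^u)\le R_u(x)$, and $d(x,y)\ge R_u(x)$ whenever $x_u\ne y_u$.
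\end{lemma}
\begin{proof}
From any profile, let firms best respond one at a time, breaking ties toward $0$. Each such move is free and increases $(\Phi,-\sum_ia_i)$ lexicographically. We thus reach a profile in which exactly the firms with positive gain share. There, the bridges of a latch agree because their gains are equal, and its ports agree with them by \eqref{eq:crude}. The links and $o$ then act as prescribed, so the profile is in $X$.

Now fix $x\in X$ and a port $i$ of latch $u$. Let $D_i$ be the set of neighbors of $i$ that play the same action as $i$ at $x$. Define
\[
\nu_i=|\Delta_i(x)|-\sum_{k\in D_i}\big(w_k-|\Delta_k(x)|\big)^+ .
\]
The sum is what can be saved by moving some neighbors before $i$. Bridges have $|\Delta_k|=1$ and save nothing.

If $x_u=-1$, then $|\Delta_i|=c_i$. A link saves $2\eta g$ if its other port shares, and nothing otherwise. If $i=i^*$, then $o$ saves $(\rho-\theta)^+$.

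If $x_u=+1$, the bridges and the cost contribute $2m-c_i$. Each sharing link, including the one inside the latch, adds $1$ to $\Delta_i$ and saves $1-2\eta g$, for a net contribution of $2\eta g$. If $i=i^*$, the net contribution of $o$ is $\min\{\rho,1-\theta\}$.

Substituting $c_i$ and using \eqref{eq:beta}, we obtain in both cases
\begin{equation}\label{eq:nu}
\nu_i=m+\eta\big(\ell_u+x_uf_i(x)\big)+\tfrac{\beta}{2}\,\ind[i=i^*].
\end{equation}
Since $2B\eta\le|\beta|/2$, the choice of $i^*$ gives $\nu_{p_K}\le\nu_{q_K}$. Therefore, for every $u$,
\[
R_u(x)=\min\{\nu_{p_u},\nu_{q_u}\}\le m+C .
\]

For the upper bound, take the port $i$ attaining this minimum. Move the neighbors with positive savings, and then move $i$. No bridge has moved, so the gain of $i$ has kept its sign by \eqref{eq:crude}, and the total resistance is $\nu_i$. The bridges are now indifferent and follow freely. The other port then follows freely by \eqref{eq:crude}. Finally, the links and $o$ move freely to their actions in $x^u$.

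For the lower bound, take a path from $x$ to $y$ with $x_u\ne y_u$, and consider its first move by a port. Suppose that this is a port $i$ of latch $u$. Until then, the gains of all non-ports are constant. Each $k\in D_i$ that has changed action has paid at least $|\Delta_k(x)|$ and has lowered the resistance of $i$ by at most $w_k$. Changes by other neighbors cannot lower it. The total is at least $\nu_i\ge R_u(x)$.

Suppose instead that the port belongs to a latch $u'\ne u$. In each of $u$ and $u'$, consider the first move by a port of that latch. If $j$ of its bridges then differ from their initial action, they have paid at least $j$, and the port pays at least $m-C-j$ by \eqref{eq:crude}. The two latches together pay at least $2(m-C)\ge m+C\ge R_u(x)$.
\end{proof}

\subsection{Separating the Time Scales}
\begin{lemma}\label{lem:scales}
The stochastically stable profiles of the floor game are those freely reachable from the states with $V=0$.
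\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:return} to $\eta V$. Let $x\ne y$ be states, and let $u$ be the first coordinate in which they differ. Put
\[
t=L_u+\eta\Big(e_u(x_{\le u})+\sum_{u'\le u}V_{u'}(x)\Big).
\]
By Lemma~\ref{lem:step} and \eqref{eq:e},
\[
\eta V(x)+d(x,y)\ge\eta V(x)+R_u(x)\ge t\ge L_u-\eta B .
\]
The value of $t$ is unchanged if $x$ is replaced by $y$, because $V_u+e_u$ does not depend on coordinate $u$.

Starting from $y$, reverse coordinates after $u$ one at a time, until we reach a state $z$ attaining the minimum that defines $e_u(y_{\le u})$. Reverse coordinate $u$, and then reverse later coordinates until we reach $x$. The middle step satisfies $\eta V(z)+R_u(z)=t$. Any other step reverses some $u'>u$ at some state $z'$, and
\[
\eta V(z')+R_{u'}(z')\le\eta(2K+1)B+L_{u+1}\le L_u-\eta B\le t .
\]
With the upper bound in Lemma~\ref{lem:step}, this proves \eqref{eq:return}.
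\end{proof}

\subsection{Encoding a Quantified Formula}
It is PSPACE-complete to decide the truth of a formula $Q_1y_1\cdots Q_ky_k\,\psi$ with $\psi$ in conjunctive normal form \cite{sm}. We write true as $+1$ and false as $-1$. Following the usual dual-rail encoding \cite{gold}, we regard $\psi$ as a monotone function of its $2k$ literals. Compute it by a circuit of linear size with binary AND gates, binary OR gates and unary copy gates. We may assume that each literal feeds at most one gate and each gate feeds at most two.

The first $M$ latches are called \emph{relays}. Relay $u$ has a list $I_u$ of input relays, each joined from its output port to $p_u$ by a wire of weight $1$. Write
\[
h_u(x)=b_{p_u}+\sum_{u'\in I_u}x_{u'} .
\]
The relays appear in the following order.
\begin{enumerate}
\item Relays $1$ and $2$ are \emph{masters}, with input list $Z_1$ and bias $0$.
\item For $j=1,\dots,k$, there is a set $Z_j$ of four \emph{readers}, followed by two \emph{literal} relays for $y_j$ and $\neg y_j$. Each reader has input list $Z_{j+1}$, and the literals have no inputs. If $Q_j=\exists$, the readers have bias $3$ and the literals have bias $-2$. If $Q_j=\forall$, these signs are reversed.
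\item There are four copies of the circuit, each in topological order, all reading the same literal relays. The biases of AND, OR and copy gates are $-1$, $1$ and $0$. The four output gates form $Z_{k+1}$.
\end{enumerate}
These biases are at input ports, and all other biases are zero. In particular, $|h_u|\le7$.

Latches $M+1,\dots,2M$ are \emph{coins}, for which we put $h_u=0$. Latch $K=2M+1$ is the \emph{source}. Wires of weight $4$ join $q_1$ and $q_2$ to $p_K$.

Each latch $u<K$ also has a \emph{supplier} $\pi(u)>u$, and a wire of weight $g_u$ joins $q_{\pi(u)}$ to $p_u$. For a relay, $\pi(u)=M+u$ and $g_u=27$. For a coin $u=M+j$, we take $\pi(u)=u+1$ and $g_u=50j$.

The output port of a relay carries weight at most $4$, and that of coin $M+j$ carries $27+50(j-1)$. Hence
\begin{equation}\label{eq:supply}
g_u\ge G_{q_u}+23\qquad(u<K).
\end{equation}
No port has more than five wires, and we may take $B=50M$. Let $s=(x_1+x_2)/2$, and let $W_{>u}$ be the sum of $V_{u'}$ over the relays $u'>u$.

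\begin{lemma}\label{lem:supply}
For $u>M$ we have $\delta_u=16s$. For a relay $u$,
\begin{equation}\label{eq:relay}
e_u+g_u=\min_{x_{u+1},\dots,x_M}\big\{x_uh_u+16\cdot\ind[x_u=s]+W_{>u}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
For the source, \eqref{eq:rK} gives $e_K=8sx_K$, so $\delta_K=16s$. For $u<K$ we have $f_{p_u}=h_u+g_ux_{\pi(u)}$. By \eqref{eq:r}, \eqref{eq:supply} and $|h_u|\le7$,
\begin{align*}
r_u&=x_uh_u-g_u&&\text{if }x_{\pi(u)}=-x_u,\\
r_u&\ge x_uh_u-g_u+16&&\text{if }x_{\pi(u)}=x_u .
\end{align*}
We use downward induction on $u$. Each later latch $u'>M$ has $V_{u'}=16\cdot\ind[x_{u'}=-s]$. For any fixed relay states, it is therefore optimal in \eqref{eq:e} to set $x_{\pi(u)}=-x_u$, at a charge of $16\cdot\ind[x_u=s]$, and to make the other such terms vanish. For a relay, this gives \eqref{eq:relay}. For a coin, it gives $e_u=16\cdot\ind[x_u=s]-g_u$, and so $\delta_u=16s$.
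\end{proof}

For a relay $3\le u\le M$, equation \eqref{eq:relay} yields
\begin{equation}\label{eq:delta}
\delta_u=\min_{x_u=+1}(h_u+W_{>u})+\max_{x_u=-1}(h_u-W_{>u})+16s ,
\end{equation}
where both extrema range over the states of the later relays. Each extremum lies in $[-7,7]$, because $W_{>u}$ is nonnegative and can be made zero. Thus
\begin{equation}\label{eq:forced}
s\,\delta_u\ge2\qquad\text{if }s\ne0 .
\end{equation}
When the masters agree, they therefore pull all other latches with them. We next show that when they disagree, the network evaluates the formula.

Let $F_{k+1}$ be the value of the circuit on the states of the literal relays. Let $F_j$ be the maximum (if $Q_j=\exists$) or minimum (if $Q_j=\forall$) of $F_{j+1}$ over the two settings $(+1,-1)$ and $(-1,+1)$ of the literals of $y_j$. Then $F_j$ is a monotone function of the literals of $y_1,\dots,y_{j-1}$, and $F_1$ is the truth value of the formula.

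Put $\sigma_j=\sum_{u\in Z_j}x_u$. For $j\le k$, let $W_j$ be the sum of $V_u$ over $Z_j$ and all later relays. Let $W_{k+1}$ be the sum over all gates.

\begin{lemma}\label{lem:logic}
If $s=0$, then $W_j\ge|\sigma_j-4F_j|$ for $1\le j\le k+1$.
\end{lemma}
\begin{proof}
The inputs of a gate precede it, so \eqref{eq:delta} gives $\delta_u=2h_u$. Here $h_u$ is an odd integer whose sign is the correct value of the gate on its inputs. A copy of the circuit with a wrong output contains a gate that disagrees with this sign, and that gate contributes at least $2$ to $W_{k+1}$. This proves the case $j=k+1$.

Suppose that the claim holds for $j+1$. Since $W_{j+1}$ can be made zero, minimizing over the relays counted in it gives
\begin{equation}\label{eq:read}
\min\,(W_{j+1}\pm\sigma_{j+1})=\pm4F_{j+1}.
\end{equation}

Let $Q_j=\exists$. Each literal of $y_j$ has $\delta=-4$. The two literals thus contribute $4\lambda$ to $V$, where $\lambda$ is the number of them in state $+1$. For a reader $u\in Z_j$, apply \eqref{eq:read} inside \eqref{eq:delta}. The result does not depend on the later readers in $Z_j$, so their terms can be set to zero. We obtain
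\[
\delta_u=\min\,(4F_{j+1}+4\lambda)+\max\,(4F_{j+1}-4\lambda)+6 ,
\]
with both extrema taken over the four settings of the two literals.

If $F_j=+1$, some setting with $\lambda=1$ has $F_{j+1}=+1$. Hence $\delta_u\ge-4+0+6=2$. If $F_j=-1$, monotonicity gives $F_{j+1}=-1$ for all settings with $\lambda\le1$. The setting with $\lambda=2$ contributes at most $-4$ to the maximum. Both extrema then equal $-4$, and $\delta_u=-2$.

In either case, a reader that differs from $F_j$ contributes at least $2$ to $W_j$, as required. The case $Q_j=\forall$ follows by reversing all signs.
\end{proof}

\begin{lemma}\label{lem:masters}
The only state with $V=0$ has all coordinates equal to $F_1$.
\end{lemma}
\begin{proof}
Put $F=s$ if $s\ne0$, and $F=F_1$ if $s=0$. By \eqref{eq:forced} and Lemma~\ref{lem:logic}, we always have $W_1\ge|\sigma_1-4F|$. As in \eqref{eq:read}, minimizing over the relays after the masters turns \eqref{eq:relay} into
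\begin{align*}
e_2+27&=4x_2F+16\cdot\ind[x_2=s],\\
e_1+27&=\min_{x_2}\big\{V_2+4x_1F+16\cdot\ind[x_1=s]\big\}.
\end{align*}
For $F_1=+1$, the values are as follows.
\[
\begin{array}{c|cccc}
(x_1,x_2)&(-,-)&(-,+)&(+,-)&(+,+)\\\hline
e_2+27&20&4&-4&20\\
V_2&0&16&24&0
\end{array}
\]
Hence $e_1(-1)+27=\min\{20,12\}=12$ and $e_1(+1)+27=\min\{28,20\}=20$, so $\delta_1=8$. A zero of $V$ must have $x_1=+1$, and then $x_2=+1$. All other coordinates equal $+1$ by \eqref{eq:forced} and Lemma~\ref{lem:supply}. For $F_1=-1$, reverse all signs of the states.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\beta=0$, then either all floors equal $1$, or $o$ has a floor below $1$ and the integer cost $0$. Theorem~\ref{thm:easy} applies in both cases.

Let $\beta\ne0$. Proposition~\ref{prop:pspace} gives membership in PSPACE. Given a quantified formula, build the latch network above and realize it by firms. For fixed $\rho$ and $\theta$, this takes polynomial time and produces $O(M)$ firms, with $1/\eta=O(M^3)$. The first two restrictions in the theorem hold by construction.

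If the formula is true, Lemmas~\ref{lem:scales} and~\ref{lem:masters} show that the stochastically stable profiles are those freely reachable from $\vec1$. Every firm has positive gain at $\vec1$, so it is the only such profile. Sharing is guaranteed by Lemma~\ref{lem:floor}.

If the formula is false, the stochastically stable profiles are those freely reachable from $\vec0$. As long as no firm other than $o$ shares, all bridges and links have negative gain, and so do all ports by \eqref{eq:crude}. Hence no firm other than $o$ shares in any of these profiles, and sharing is not guaranteed. This proves hardness and the third restriction.
\end{proof}

\section{Conclusion}
The coupling method reduces guaranteed sharing exactly to a question about a static game. We have shown that this question can be PSPACE-complete when a single firm with a single neighbor departs from the common floor, and we have identified the floors and costs for which this happens. Several questions remain. Our instances specify costs to inverse-polynomial precision, and we do not know whether hardness persists when costs come from a fixed finite set. Our results concern the limit $\tau\to0$ and do not address a fixed temperature. It would also be useful to find classes of graphs, such as trees, on which arbitrary floors can be handled efficiently.

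\begin{thebibliography}{99}
\bibitem{blume} L. E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol.~5, 1993.
\bibitem{marden} J. R. Marden and J. S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games Econ. Behav.}, vol.~75, 2012.
\bibitem{cxb} B. C. Collins, S. Xu, and P. N. Brown, ``A coupling approach to analyzing games with dynamic environments,'' arXiv:2207.06504, 2022.
\bibitem{chbb} B. C. Collins, L. Hines, G. Barboza, and P. N. Brown, ``Robust stochastic stability in dynamic and reactive environments,'' arXiv:2103.13475, 2021.
\bibitem{okada} D. Okada and O. Tercieux, ``Log-linear dynamics and local potential,'' \emph{J. Econ. Theory}, vol.~147, pp.~1140--1164, 2012.
\bibitem{candogan} O. Candogan, A. Ozdaglar, and P. A. Parrilo, ``Dynamics in near-potential games,'' \emph{Games Econ. Behav.}, vol.~82, 2013.
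\bibitem{fw} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}. Springer, 1984, ch.~6.
\bibitem{young} H. P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol.~61, 1993.
\bibitem{betz} V. Betz and S. Le Roux, ``Stable states of perturbed Markov chains,'' in \emph{Proc. MFCS}, 2016, arXiv:1508.05299.
\bibitem{fp} A. Fabrikant and C. H. Papadimitriou, ``The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond,'' in \emph{Proc. SODA}, 2008.
\bibitem{landauer} R. Landauer, ``Inadequacy of entropy and entropy derivatives in characterizing the steady state,'' \emph{Phys. Rev. A}, vol.~12, 1975.
\bibitem{maes} C. Maes and K. Neto\v{c}n\'y, ``Heat bounds and the blowtorch theorem,'' arXiv:1207.1122, 2012.
\bibitem{reimann} P. Reimann, ``Brownian motors: Noisy transport far from equilibrium,'' \emph{Phys. Rep.}, vol.~361, 2002.
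\bibitem{picard} J.-C. Picard and H. D. Ratliff, ``Minimum cuts and related problems,'' \emph{Networks}, vol.~5, 1975.
\bibitem{bcp} A. Borodin, S. Cook, and N. Pippenger, ``Parallel computation for well-endowed rings and space-bounded probabilistic machines,'' \emph{Inform. Control}, vol.~58, 1983.
\bibitem{sm} L. J. Stockmeyer and A. R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. STOC}, 1973.
\bibitem{gold} L. M. Goldschlager, ``The monotone and planar circuit value problems are log space complete for P,'' \emph{SIGACT News}, vol.~9, 1977.
\end{thebibliography}

\end{document}
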